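# Non-convergence of neural network projected schemes for one dimensional Wasserstein gradient flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neural projected scheme with a two-layer ReLU network, in which both weights and biases evolve, is second-order consistent and dissipates the free energy. We prove that it does not converge in general. We consider a class of Fokker–Planck equations with no-flux boundary conditions, which contains the Ornstein–Uhlenbeck equation with a Gaussian reference density. In this class we exhibit smooth solutions and a constant $\delta>0$ such that every trajectory of the scheme makes a Wasserstein error of at least $\delta$ on a fixed time interval. The bound holds for every width and every initialization, and trajectories may pass through singularities of the metric. With frozen biases the same network converges. We also prove well-posedness of the scheme for positive weights, up to collapse of the whole network. In a family of examples we identify its infinite-width limit, which is the Wasserstein gradient flow constrained to monotone densities.

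## 1. Introduction

Many diffusion equations are gradient flows of a free energy in the Wasserstein space [2, 3]. In Lagrangian coordinates, the unknown is a map that pushes a reference density onto the solution. A neural projected scheme represents this map by a network and projects its velocity onto the tangent space of the network family. The result is a natural gradient flow [4] for the parameters. The same principle underlies neural parametric Fokker–Planck equations [5] and neural Galerkin methods [6].

Zuo, Zhao, Liu, Osher and Li [1] asked how accurate this scheme is in the simplest case, a two-layer ReLU network in one dimension. They showed that it is second-order consistent when weights and biases both evolve, and they gave a repulsion argument against the collision of biases. Their truncation estimate assumes a fine mesh of biases, but the mesh is chosen by the dynamics. This leaves the basic question open: *does the computed density approach the Wasserstein gradient flow as the width grows, at least for a well chosen initialization?*

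In this paper, we answer the question negatively. The main result is Theorem 4.3. Suppose that the exact Lagrangian map is uniformly convex at a time $t_0$ and is not convex at a later time $T$. Under Assumption (A) below,

$$\inf_{N\ge1}\ \ \inf_{\text{trajectories of width }N}\ \ \max_{t_0\le t\le T}W_2\big(p_{\theta(t)},p(t)\big)>0 .$$

Section 5 gives an explicit Ornstein–Uhlenbeck example. No condition is placed on the initial parameters. Weights may vanish or change sign, and biases may collide.

The proof has two parts.

1. While the exact map is uniformly convex, every accurate trajectory loses all its negative and zero weights, within a time independent of the width (Theorem 4.2). Such neurons therefore cannot be kept in reserve for later use.
2. Once all weights are positive, the trajectory is unique and smooth. No biases collide and no weight reaches zero, unless the entire network collapses to the identity (Theorem 4.1).

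Hence the computed map stays convex after the exact map has ceased to be convex. The cause is the motion of the biases, since freezing them restores convergence (Proposition 4.4). In Theorem 4.5 we determine, for a family of examples, which flow the scheme computes instead.

In one dimension the scheme is an unpenalized moving finite element method in the sense of Miller and Miller [7]. Its description by elementwise projections, used in Section 3, goes back to Wathen and Baines [8]. The singular behavior of nodes near points of zero curvature is familiar in that literature at a formal and experimental level [9, 10]. Dupont [11] proved error estimates on moving meshes, and showed that frequent discontinuous changes of mesh can destroy convergence. Jimack [12] and Xu [13] studied steady states, and noted that degenerating elements may keep the method from reaching the best approximation.

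For general nonlinear parametrizations, the error bounds in [5, 14, 15] involve the projection defect along the trajectory or near the exact solution. Zhang, Chen, Vanden-Eijnden and Peherstorfer [14] describe the loss of expressivity of tangent spaces as a source of error. Our tracking of extrema of the slope is in the spirit of lap-number arguments [16].

Compared with these works, we prove that the loss of accuracy is unavoidable. To our knowledge, no lower bound uniform in width and initialization was known for this scheme or for unpenalized moving finite elements.

The paper proceeds as follows. Section 2 recalls the Lagrangian form of the Fokker–Planck equation. Section 3 defines the scheme and derives its local equations. Section 4 contains the main theorems, and Section 5 gives examples.

## 2. Review of Fokker–Planck flows in Lagrangian coordinates

### 2.1. The Wasserstein gradient flow

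The sample space and the latent space are both $[0,1]$. For a smooth potential $V$, the Wasserstein gradient flow of $\int(Vp+p\log p)\,dx$ is

$$\partial_tp=\partial_x(pV')+\partial_{xx}p,\qquad pV'+\partial_xp=0\quad\text{at }x=0,1. \tag{2.1}$$

We use the following classical facts (see [17] for the regularity statements). For a continuous positive initial density, $p$ is smooth and positive on $(0,\infty)\times[0,1]$, and it converges to the Gibbs density $\pi\propto e^{-V}$. If the initial density is smooth and satisfies the boundary condition, then $p$ and $\partial_xp$ are continuous down to $t=0$.

### 2.2. Lagrangian coordinates

Fix a smooth reference probability density $\rho=e^{-R}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\rho)$. Let $\mathcal O$ be the set of increasing bi-Lipschitz bijections of $[0,1]$, and let $\mathcal C\subset\mathcal O$ consist of the convex ones. Monotone couplings are optimal, so

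$$W_2(f_\#\rho,v_\#\rho)=\|f-v\|,\qquad f,v\in\mathcal O .$$

Up to a constant, the free energy of $f_\#\rho$ is

$$\mathcal E(f)=\int_0^1\big(V(f)-\log f'\big)\rho\,dz .$$

It is bounded below, because $-\log s\ge -s$. The map $u(t,\cdot)\in\mathcal O$ with $u_\#\rho=p(t,\cdot)$ solves

$$\partial_tu=\frac{u''}{(u')^2}+\frac{R'}{u'}-V'(u),\qquad u(t,0)=0,\quad u(t,1)=1. \tag{2.2}$$

For $t>0$ the equation holds up to the boundary. Primes denote spatial derivatives.

The following assumption is in force throughout.

**Assumption (A).** The functions $R$ and $V$ are convex, $R'''\ge0\ge V'''$, and $R'(0)\le0\le R'(1)$.

It covers every convex quadratic potential, together with a uniform reference density or a Gaussian one centered in the interval. We extend $V'$ to $\mathbb R$ by its tangent lines at $0$ and $1$, so that it is concave and Lipschitz. Since $\mathcal E$ is convex, (2.2) gives

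$$\langle\partial_tu,u-v\rangle\le\mathcal E(v)-\mathcal E(u),\qquad v\in\mathcal O. \tag{2.3}$$

## 3. Neural projected gradient flows and their local equations

### 3.1. Neural mapping dynamics

Let $\sigma(z)=\max\{z,0\}$ and $\theta=(a,b)\in\mathbb R^{2N}$. Set

$$f(\theta,z)=z+\sum_{i=1}^Na_i\big(\sigma(z-b_i)-(1-b_i)z\big),\qquad p_\theta=f(\theta,\cdot)_\#\rho .$$

This is the two-layer network of [1] with one more unit, $\sigma(z)=z$, whose weight enforces the boundary conditions in (2.2). The weights $a_i$ may have either sign.

For ordered biases, put $b_0=0$ and $b_{N+1}=1$. The *cell* $I_i=[b_i,b_{i+1}]$, $0\le i\le N$, has length $h_i$. On it, $f$ equals the affine function

$$\ell_i(z)=z+\sum_{j\le i}a_j(z-b_j)-z\sum_{j=1}^Na_j(1-b_j).$$

Let $s_i$ be the slope of $\ell_i$. Then

$$\ell_i-\ell_{i-1}=a_i(z-b_i),\qquad s_i-s_{i-1}=a_i. \tag{3.1}$$

Define

$$\Theta=\{0<b_1<\dots<b_N<1,\ \text{all }s_i>0\},\qquad\Theta_+=\{\theta\in\Theta:\ \text{all }a_i>0\}.$$

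Let $\widehat\Theta$ be defined like $\Theta$, but with $0\le b_1\le\dots\le b_N\le1$. The energy $F(\theta)=\mathcal E(f(\theta,\cdot))$ and the metric $G_{\mathrm W}(\theta)=\int\nabla_\theta f\,\nabla_\theta f^{\mathsf T}\rho\,dz$ are smooth on $\Theta$. The neural projected dynamics is

$$G_{\mathrm W}(\theta)\,\dot\theta=-\nabla F(\theta). \tag{3.2}$$

The metric is singular when a weight vanishes, so we adopt a broad notion of solution.

**Definition 3.1 (Trajectories).** A *trajectory* is a continuous curve $\theta(t)\in\widehat\Theta$ with the following property. Outside a closed countable set $E$ of times, it lies in $\Theta$, is locally absolutely continuous, and satisfies (3.2) almost everywhere.

Any solution $\dot\theta$ of the linear system is allowed, including the pseudoinverse solution used in [1]. A time $t\notin E$ is *regular* if (3.2) holds at $t$ and $\dot a_i(t)=0$ whenever $a_i(t)=0$. Almost every time is regular.

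We will repeatedly use a maximum principle in the following form. Let $\Psi$ be obtained from finitely many $C^1$ functions of $(t,\theta(t))$ by taking maxima and minima. At almost every time, $\dot\Psi$ equals the derivative of any of these functions that coincides with $\Psi$ at that time. A continuous function that is locally nonincreasing outside a closed countable set is nonincreasing. Hence, if $\dot\Psi\le0$ almost everywhere on $\{\Psi>m\}$, then $\max\{\Psi,m\}$ is nonincreasing.

### 3.2. Weak formulation

Put $q_i=1/s_i$ and $d_i=\log(s_i/s_{i-1})$. Define

$$\beta_-(d)=1-\frac d{e^d-1},\qquad\beta_+(d)=-\beta_-(-d)=d-\beta_-(d),$$

$$\alpha_i^-=\rho(b_i)\,q_{i-1}\,\beta_-(d_i),\qquad\alpha_i^+=\rho(b_i)\,q_i\,\beta_+(d_i).$$

Both $\beta_\pm$ are increasing and vanish at $0$. Thus $\alpha_i^\pm$ have the sign of $a_i$. Moreover $\alpha_i^-+\alpha_i^+=\rho(b_i)(q_{i-1}-q_i)$, and

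$$\beta_-(d)\le1,\quad \beta_-(d)\le \tfrac d2\le\beta_+(d)\le d\quad(d\ge0),\qquad\beta_-(d)\ge \tfrac d3\quad(0\le d\le1). \tag{3.3}$$

Finally, let

$$g_i(z)=q_iR'(z)-V'(\ell_i(z)),\qquad g=g_i\ \text{ on }I_i .$$

By (A), each $g_i$ is convex on all of $[0,1]$.

**Proposition 3.2 (Weak form).** *Fix a regular time. Let $\xi$ be affine on each cell, vanish at $0$ and $1$, and be continuous at every $b_i$ with $a_i=0$. Then*

$$\langle\dot f-g,\xi\rangle=\sum_{i=1}^N\big(\alpha_i^-\,\xi(b_i-)+\alpha_i^+\,\xi(b_i+)\big). \tag{3.4}$$

*Moreover, for every $v\in\mathcal O$ that is affine on each cell,*

$$\frac d{dt}\mathcal E(f)=-\|\dot f\|^2,\qquad\langle\dot f,f-v\rangle\le\mathcal E(v)-\mathcal E(f). \tag{3.5}$$

*Proof.* The functions $\partial_{a_i}f$ form a basis of the continuous test functions, and $\partial_{b_i}f=a_i(z-\mathbf 1_{z>b_i})$. So the test functions are exactly the variations $\xi=\nabla_\theta f\cdot\delta\theta$. Such a variation has slope $\delta s_i$ on $I_i$ and jump $[\xi]_i=-a_i\,\delta b_i$ at $b_i$.

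Let $L_i=d_i/a_i$, with $L_i=q_i$ if $a_i=0$. Differentiating $F=\int V(f)\rho-\sum_i\log s_i\int_{I_i}\rho$ gives

$$\nabla F\cdot\delta\theta=\langle V'(f),\xi\rangle-\sum_iq_i\int_{I_i}\xi'\rho-\sum_i\rho(b_i)L_i[\xi]_i .$$

By (3.2), this equals $-\langle\dot f,\xi\rangle$. Integrate by parts on each cell, and use $\alpha_i^-=\rho(b_i)(q_{i-1}-L_i)$ and $\alpha_i^+=\rho(b_i)(L_i-q_i)$. This proves (3.4).

The identity in (3.5) is (3.2) multiplied by $\dot\theta$. The inequality holds because $v-f$ is a variation of the weights alone, and $F$ is convex in the weights. ∎

The proof also shows that $G_{\mathrm W}$ is positive definite on $\Theta_+$.

### 3.3. Equations on a facet

Let $K=[z_l,z_r]\subset[0,1]$ have length $h>0$. Let $P$ be the orthogonal projection in $L^2(K,\rho)$ onto affine functions, which we regard as defined on all of $[0,1]$. The *loads* $\lambda_l,\lambda_r$ of an affine function $D$ are defined by

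$$\int_KD\,\xi\,\rho=\lambda_l\,\xi(z_l)+\lambda_r\,\xi(z_r)\qquad\text{for all affine }\xi .$$

**Lemma 3.3 (Affine projections).**

*(a) For $\psi\in C^1(K)$, the slope $(P\psi)'$ is an average of $\psi'$ over $K$.*

*(b) Let $\psi$ be continuous and convex on an interval containing $K$. Then $P\psi\le\psi$ on that interval outside the interior of $K$. The inequality is strict at $z_l$ and $z_r$ unless $\psi$ is affine on $K$. Also, $\int_K(\psi-P\psi)\,\xi\,\rho\le0$ for every continuous concave $\xi$.*

*(c) There are numbers $c_1,c_2,c_3$, bounded above and below by positive constants depending only on $\rho$, such that*

$$hD(z_l)=c_1\lambda_l-c_2\lambda_r,\qquad hD(z_r)=c_3\lambda_r-c_2\lambda_l . \tag{3.6}$$

*For $\rho=1$ they are $4,2,4$.*

*(d) Suppose that $\lambda_l\le0$ or $D(z_l)\le0$, and also that $\lambda_r\ge0$ or $D(z_r)\ge0$. Then $D(z_l)\le0\le D(z_r)$. In particular, $|D|\le D'$ on $[0,1]$.*

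*Proof.* (a) The slope is

$$\frac{\iint_{K^2}(z-y)(\psi(z)-\psi(y))\rho(z)\rho(y)\,dz\,dy}{\iint_{K^2}(z-y)^2\rho(z)\rho(y)\,dz\,dy}.$$

(b) The function $\psi-P\psi$ is convex and orthogonal to affine functions. If it vanishes on $K$, it is nonnegative outside $K$. Otherwise it changes sign at least twice in $K$. It then has two zeros $y_1<y_2$ in the interior of $K$, and its sign pattern is $+,-,+$. Subtracting from $\xi$ its affine interpolant at $y_1,y_2$ gives a function with the opposite weak signs, and does not change the integral.

(c), (d) We have $(\lambda_l,\lambda_r)^{\mathsf T}=\mathsf M\,(D(z_l),D(z_r))^{\mathsf T}$, where $\mathsf M$ is the mass matrix of the two nodal functions. Its entries are positive and comparable to $h$, and its determinant is comparable to $h^2$. Inverting it gives (c). In (d), the case of two conditions on the loads follows from (3.6), and the mixed cases follow from the positivity of the entries of $\mathsf M$. Finally, $D$ has a zero in $[0,1]$, so $|D|\le D'$ there. ∎

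A *facet* is a maximal interval on which $f$ is affine. Let $K_i$ be the facet containing $I_i$, let $P_i$ be its projection, and define $D_i$ by

$$\dot\ell_i=P_ig_i+D_i . \tag{3.7}$$

At a regular time, (3.1) shows that $\ell_i$, $\dot\ell_i$ and $D_i$ depend only on the facet.

**Proposition 3.4 (Facet equations).** *Fix a regular time, and write $K_i=[z_l,z_r]$. The loads of $D_i$ satisfy the following.*

- *If $z_l=b_j>0$, then $\lambda_l=\alpha_j^+$ and $|\alpha_j^+|\le\int_{K_i}|\dot f-g|\rho$.*
- *If $z_r=b_k<1$, then $\lambda_r=\alpha_k^-$ and $|\alpha_k^-|\le\int_{K_i}|\dot f-g|\rho$.*

*At the boundary,*

$$D_0(0)=-P_0g_0(0)\ge-g_0(0),\qquad D_N(1)=-P_Ng_N(1)\ge-g_N(1). \tag{3.8}$$

*Proof.* For the first two statements, test (3.4) with $h^{-1}(z_r-z)\mathbf 1_{K_i}$ and $h^{-1}(z-z_l)\mathbf 1_{K_i}$, where $h=|K_i|$. For (3.8), use $\dot\ell_0(0)=\dot\ell_N(1)=0$ and Lemma 3.3(b). ∎

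## 4. Numerical analysis of the neural projected dynamics

### 4.1. Long-time existence with positive weights

On $\Theta_+$, equation (3.2) is a smooth ordinary differential equation. We show that a solution can leave $\Theta_+$ in only one way.

**Theorem 4.1 (Positive weights remain positive).** *Let $\theta(0)\in\Theta_+$, and let $[0,T_*)$ be the maximal interval of existence of the smooth solution in $\Theta_+$. Every trajectory starting at $\theta(0)$ agrees with this solution before time $T_*$. If $T_*<\infty$, then $\|f(t)-\mathrm{id}\|\to0$ as $t\uparrow T_*$. In particular, $T_*=\infty$ if $\mathcal E(f(0))<\mathcal E(\mathrm{id})$.*

*Proof.* While a trajectory lies in $\Theta_+$, the function $\theta(t)+\int^tG_{\mathrm W}^{-1}\nabla F$ is continuous and locally constant outside $E$. It is therefore constant, which gives uniqueness. The last assertion follows from the preceding one, energy decay, and the convexity inequality $\mathcal E(f)\ge\mathcal E(\mathrm{id})+\langle V'-R',f-\mathrm{id}\rangle$.

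Let $T_*<\infty$. By (3.5), $f(t)$ has a limit $f_*$ in $L^2$. We assume $f_*\ne\mathrm{id}$ and show that $\theta(t)$ stays in a compact subset of $\Theta_+$, which contradicts maximality. In this proof, constants $c,C>0$ may depend on $N$, $T_*$ and the solution.

Facets and cells coincide here, and $s_0\le1\le s_N$. Lemma 3.3(a) gives $-Cs_k\le(P_kg_k)'\le Cq_k$. By (3.6), there is $\kappa_0=\kappa_0(\rho)$ such that, for $0<k<N$,

$$\begin{aligned}\alpha_{k+1}^-\ge\kappa_0\alpha_k^+&\ \Longrightarrow\ D_k(b_k)\le0\le D_k(b_{k+1}),\\ \alpha_k^+\ge\kappa_0\alpha_{k+1}^-&\ \Longrightarrow\ D_k(b_k)\ge0\ge D_k(b_{k+1}).\end{aligned} \tag{4.1}$$

On the two boundary cells, (3.4) gives

$$\dot s_0\int_{I_0}z^2\rho=\alpha_1^-h_0+\int_{I_0}zg\rho,\qquad-\dot s_N\int_{I_N}(1-z)^2\rho=\alpha_N^+h_N+\int_{I_N}(1-z)g\rho . \tag{4.2}$$

*Step 1: the slopes are bounded below and above.* Let $\Delta_i=\Lambda^{i-N}$ with $\Lambda$ large, and set

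$$\Psi=\max_{0\le k\le N}\Big(-\log s_k+\sum_{i=1}^k\Delta_i\Big).$$

Suppose that $\Psi>N$, and let $k$ be a maximizer. Then $k<N$ and $d_{k+1}\ge\Delta_{k+1}$.

If $k\ge1$, then also $d_k\le\Delta_k$. For $\Lambda$ large enough, (3.3) and (4.1) give $D_k'\ge0$. Hence $\dot s_k\ge-Cs_k$.

If $k=0$, the energy bound gives $h_0\log q_0\le C$, that is, $h_0\le C/\Psi$. The right side of the first equation in (4.2) is at least $q_0h_0(c\Delta_1-Ch_0)$. This is positive when $\Psi$ is large.

Thus $\dot\Psi\le C$ whenever $\Psi$ is large, and the slopes are bounded below.

Next let $\Psi=\max_k(\log s_k-k\Delta)$ with $\Delta$ large. If $\Psi>0$, a maximizer satisfies $k\ge1$, $s_k\ge1$ and $d_k\ge\Delta$. For $k<N$, (3.3) and (4.1) give $D_k'\le0$, so $\dot s_k\le C$. For $k=N$, the right side of the second equation in (4.2) is at least $h_N(c\,q_N\Delta-Ch_N)$, with $c,C$ independent of $\Delta$. This is nonnegative because $h_N\le q_N$. Again $\dot\Psi\le C$, and the slopes are bounded above.

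Consequently $\alpha_i^\pm$ are comparable to $a_i$. Fix $\kappa$ such that $a_{k+1}\ge\kappa a_k$ implies the first hypothesis in (4.1), and $a_k\ge\kappa a_{k+1}$ implies the second.

*Step 2: the first and last neurons do not degenerate.* For $1\le k\le N$, consider

$$M_k=\int_0^{b_k}z\,(f-\ell_k)\,\rho\,dz=\sum_{i\le k}a_i\varphi(b_i),\qquad\varphi(b)=\int_0^bz(b-z)\rho\,dz .$$

Here $\varphi(b)$ is comparable to $b^3$. Testing (3.4) with $z\mathbf 1_{[0,b_k]}$ yields

$$\dot M_k=\sum_{i<k}b_i(\alpha_i^-+\alpha_i^+)+b_k\alpha_k^-+\int_0^{b_k}z\,(g-P_kg_k)\rho-\int_0^{b_k}zD_k\rho .$$

On $[0,b_k]$, Lemma 3.3(b) and (3.1) give

$$g-P_kg_k\ge g-g_k\ge-C\sum_{i\le k}a_i\mathbf 1_{z<b_i}.$$

The first three terms of $\dot M_k$ therefore add up to at least $\sum_{i\le k}a_i(2cb_i-Cb_i^2)$. Since $cb-Cb^2\ge-C'b^3$, we obtain

$$\dot M_k\ge c\,a_kb_k-CM_k-\int_0^{b_k}zD_k\rho . \tag{4.3}$$

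Let $k<N$. If $a_{k+1}\ge\kappa a_k$, then $D_k\le0$ on $[0,b_k]$ by (4.1). In any case, (3.6) shows that the right load contributes negatively to $D_k$ on $[0,b_k]$, while the left load contributes at most $Ca_k(h_k^{-1}+b_kh_k^{-2})$. So the integral in (4.3) is at most $c\,a_kb_k$ if $h_k\ge\kappa'b_k$, for a large constant $\kappa'$.

If neither $a_{k+1}\ge\kappa a_k$ nor $h_k\ge\kappa'b_k$ holds, then $a_{k+1}\varphi(b_{k+1})\le Ca_k\varphi(b_k)$. Hence there is a constant $\Lambda'$ such that

$$M_{k+1}\ge\Lambda'M_k\ \Longrightarrow\ \dot M_k\ge-CM_k . \tag{4.4}$$

Now $M_N$ is bounded away from zero. Indeed, $f-\ell_N$ is nonnegative and uniformly Lipschitz. If $M_N\to0$ along a sequence of times, then $f_*$ is affine, and hence is the identity.

By (4.4), a positive lower bound for $M_{k+1}$ on $[0,T_*)$ implies one for $M_k$. Downward induction gives $a_1b_1^3\ge c$. Since $a_1\le C$, both $a_1$ and $b_1$ are bounded away from zero.

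The mirror argument, applied to $\int_{b_k}^1(1-z)(f-\ell_{k-1})\rho$, bounds $a_N$ and $1-b_N$ away from zero.

*Step 3: the other weights do not degenerate.* Set

$$\psi=\min_{0\le j<k\le N}(1+\kappa)^{-(k-j)}(s_k-s_j).$$

When $\psi$ is small, Step 2 shows that a minimizing pair has $j\ge1$ and $k\le N-1$. Comparing it with $(j-1,k)$ and $(j,k+1)$ gives

$$a_j\ge\kappa(s_k-s_j)\ge\kappa a_{j+1},\qquad a_{k+1}\ge\kappa(s_k-s_j)\ge\kappa a_k .$$

Thus $D_j'\le0\le D_k'$ by (4.1). For $y\in I_j$ and $z\in I_k$, the monotonicity of $R''$ and $V''$ gives

$$g_k'(z)-g_j'(y)\ge R''(y)(q_k-q_j)-V''(f(y))(s_k-s_j)\ge-C(s_k-s_j).$$

By (3.7) and Lemma 3.3(a), $\dot\psi\ge-C\psi$ whenever $\psi$ is small. Therefore $a_i\ge c$ for all $i$.

*Step 4: the biases do not collide.* The measures $f''=\sum a_i\delta_{b_i}$ converge weakly to $f_*''$, which has finite support. By Steps 2 and 3, every limit point of $b_i(t)$ lies in this support. The set of these limit points is connected, so $b_i(t)$ converges.

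Suppose that $b_j,\dots,b_k$, with $j<k$, is a maximal group with a common limit. Then $h_{j-1}$ and $h_k$ are bounded below. By (3.6) and (4.2), $\dot\ell_{j-1}$ and $\dot\ell_k$ are bounded. The quantity

$$Q=\int_{b_j}^{b_k}\big(f-\max\{\ell_{j-1},\ell_k\}\big)\rho\,dz$$

is nonnegative and tends to zero, and its integrand vanishes at both endpoints. Testing (3.4) with $\mathbf 1_{[b_j,b_k]}$ gives

$$\dot Q\ge\alpha_j^+-C(b_k-b_j)\ge c$$

near $T_*$. This is impossible. So all $h_i$ are bounded below, and $\theta(t)$ stays in a compact subset of $\Theta_+$. ∎

### 4.2. Extinction of negative weights

One could try to avoid Theorem 4.1 by including a few neurons with tiny negative weights in the initialization. The next theorem rules this out. Its proof uses the motion of a facet of locally minimal slope. Such a facet can keep up with the diffusion of a uniformly convex solution only by increasing its slope, and this uses up the negative weights.

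**Theorem 4.2 (Accurate trajectories acquire positive weights).** *Let $u$ be a smooth solution of (2.2) on $[0,4\tau]\times[0,1]$ with $u'>0$ and $u''>0$. There is $\delta_0>0$ such that every trajectory, of any width, with*

$$\max_{0\le t\le4\tau}\|f(t)-u(t)\|\le\delta_0$$

*satisfies $\theta(t)\in\Theta_+$ at every regular time $t\in[3\tau,4\tau]$.*

*Proof.* It suffices to consider a sequence of trajectories, of arbitrary widths, whose errors tend to zero, and to prove the conclusion for all late members. Below, $o(1)$ refers to this sequence and is uniform in times and indices. Constants do not depend on the member of the sequence. Put

$$\gamma=\tfrac12\min\frac{u''}{(u')^2}>0,\qquad\mu(t)=\max_{j\le k}(s_j-s_k)\ge0 .$$

Since $f$ is monotone, $u$ is Lipschitz, and their boundary values agree, we have $\sup|f-u|=o(1)$. Since $u''$ is bounded away from zero, all facets have length $o(1)$.

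*Step 1: $\mu(t_1)=o(1)$ at some time $t_1\in[\tau,2\tau]$.* Integrating (3.5) with $v=\mathrm{id}$ and using energy decay gives $\mathcal E(f(\tau))\le\mathcal E(\mathrm{id})+1/(2\tau)$. The energy is bounded below, so $\|\dot f(t_1)\|\le C$ at some regular time $t_1\in[\tau,2\tau]$.

Let $q=1/f'$ at that time. By Proposition 3.4, the jump of $q$ between adjacent facets $K,K'$ is at most

$$C\int_{K\cup K'}\big(|\dot f|+1+q\big)\,dz .$$

The facets are short and $\min q\le1$, so the discrete Gronwall inequality gives $q\le C$. Summing the jumps then gives

$$|q(z)-q(y)|\le C\big(|z-y|+o(1)\big)^{1/2}.$$

Let $J\ni z$ be an interval of fixed length $r$. We have $\int_Jqf'=r$ and $\int_Jf'=\int_Ju'+o(1)$. Hence $q(z)=1/u'(z)+O(r^{1/2})+o(1)$. As $r$ is arbitrary, $\sup|f'-u'|=o(1)$ at time $t_1$. Since $u'$ is increasing, $\mu(t_1)=o(1)$.

*Step 2: $\mu$ stays small.* Average the inequality $s_0\le f'+\mu$ over a short interval at $0$, and the inequality $s_N\ge f'-\mu$ over a short interval at $1$. This gives

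$$s_0\le u'(0)+\mu+o(1),\qquad s_N\ge u'(1)-\mu-o(1).$$

At both endpoints, (2.2) gives $R'/u'-V'(u)\le-2\gamma$. Recall that $R'(0)\le0\le R'(1)$. So there is a fixed $\mu_0>0$ such that, for late members, $\mu\le\mu_0$ implies $g_0(0)\le0$ and $g_N(1)\le0$. By (3.8),

$$D_0(0)\ge0,\qquad D_N(1)\ge0\qquad\text{at regular times with }\mu\le\mu_0 . \tag{4.5}$$

Call a pair $j<k$ *extremal* if $s_j>s_k$, the facet $K_j$ has larger slope than its adjacent facets, and $K_k$ has smaller slope than its adjacent facets.

Consider an extremal pair at a time when (4.5) holds. The facet $K_k$ does not contain $0$, and its left load is negative. Either its right load is positive, or it contains $1$ and $D_k(1)\ge0$. So Lemma 3.3(d) applies to $D_k$. In the same way it applies to $-D_j$. Therefore

$$D_j'\le0,\qquad|D_k|\le D_k'\quad\text{on }[0,1]. \tag{4.6}$$

For $y\in K_j$ and $z\in K_k$, Assumption (A) and $s_j>s_k$ give

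$$g_j'(y)=\frac{R''(y)}{s_j}-s_jV''(f(y))\le\frac{R''(z)}{s_k}-s_kV''(f(z))=g_k'(z).$$

By (3.7) and Lemma 3.3(a), every extremal pair thus satisfies

$$\dot s_j-\dot s_k\le-D_k'\le0 . \tag{4.7}$$

A pair that attains $\mu>0$ is extremal. So $\mu$ is nonincreasing as long as $\mu<\mu_0$. Hence $\mu=o(1)$ on $[t_1,4\tau]$, and (4.5)–(4.7) are available on this whole interval.

*Step 3: the motion of a line relative to the exact solution.* For $t\ge t_1$ define

$$e_k(t)=\min_{0\le z\le1}\big(u(t,z)-\ell_k(t,z)\big).$$

We have $\ell_k=f$ on $I_k$ and $\ell_k\le f+\mu$ on $[0,1]$. Therefore $\eta:=\sup_{t,k}|e_k|=o(1)$.

The minimizer $z_*$ is unique, so $e_k$ is a $C^1$ function of $(t,\ell_k)$. At regular times,

$$\dot e_k=\partial_tu(z_*)-P_kg_k(z_*)-D_k(z_*).$$

We claim that $R'(z_*)/s_k\le R'(z_*)/u'(z_*)$. At an interior minimizer, $s_k=u'(z_*)$. If $z_*=0$, then $s_k\le u'(0)$ and $R'(0)\le0$. If $z_*=1$, then $s_k\ge u'(1)$ and $R'(1)\ge0$. This proves the claim.

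Together with (2.2) and $\ell_k(z_*)=u(z_*)-e_k$, the claim gives

$$g_k(z_*)\le\partial_tu(z_*)-2\gamma+C\eta .$$

If $z_*$ is not interior to $K_k$, then $P_kg_k(z_*)\le g_k(z_*)$ by Lemma 3.3(b). Otherwise $s_k=u'(z_*)$, so $g_k'$ is bounded, and $|P_kg_k-g_k|\le C|K_k|=o(1)$ on $K_k$. In both cases, for late members,

$$\dot e_k\ge\gamma-D_k(z_*). \tag{4.8}$$

*Step 4: all weights become nonnegative.* For $j\le k$ set

$$A_{jk}=s_j-s_k,\qquad B_{jk}=2A_{jk}-e_k+\gamma(t-t_1)-2\mu(t_1)-\eta,$$

and let $\Psi=\max_{j\le k}\min\{A_{jk},B_{jk}\}$. Then $\Psi(t_1)\le0$.

Suppose that $\Psi>0$ at a regular time, and let $(j,k)$ be a maximizing pair. Then $s_j>s_k$. We check that the pair is extremal.

Moving $j$ to an adjacent facet of larger slope would preserve $j<k$ and strictly increase both $A$ and $B$. Moving $k$ to an index $k'$ in an adjacent facet of smaller slope would do the same, because (3.1) gives

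$$|e_k-e_{k'}|\le\max_{[0,1]}|\ell_k-\ell_{k'}|\le s_k-s_{k'} .$$

Both moves contradict maximality, so the pair is extremal. By (4.6)–(4.8),

$$\dot A_{jk}\le0,\qquad\dot B_{jk}\le-2D_k'-(\gamma-D_k')+\gamma\le0 .$$

The maximum principle gives $\Psi\le0$ on $[t_1,4\tau]$.

For $t\ge3\tau$ we have $B_{jk}\ge2A_{jk}+\gamma\tau-o(1)$. So $A_{jk}>0$ would force $\Psi>0$. Thus all weights are nonnegative on $[3\tau,4\tau]$.

*Step 5: no weight is zero.* Suppose that $a_i=0$ at a regular time in $[3\tau,4\tau]$. Then $b_i$ is interior to a facet $K=[z_l,z_r]$, and $K\ne[0,1]$ because facets are short.

Both loads of $K$ are positive. At an endpoint inside $(0,1)$, this follows from Proposition 3.4. If $z_l=0$, then (3.6) and (4.5) give $c_1\lambda_l\ge c_2\lambda_r>0$. The case $z_r=1$ is the same.

Let $\xi$ be the hat function supported on $K$ with apex at $b_i$. It is concave on $K$. By (3.4) and Lemma 3.3(b),

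$$0=\int_K(\dot f-g)\xi\rho=\int_KD\,(P\xi)\rho-\int_K(g-Pg)\xi\rho\ \ge\ \lambda_lP\xi(z_l)+\lambda_rP\xi(z_r).$$

Lemma 3.3(b), applied to $-\xi$ on $K$, shows that $P\xi$ is positive at both endpoints. This is a contradiction. ∎

### 4.3. An error bound from below

**Theorem 4.3 (Non-convergence for every width and initialization).** *Assume (A). Let $p$ solve (2.1), and let $u$ be its Lagrangian map. Suppose that $0<t_0<T$, that $u''(t_0,\cdot)>0$ on $[0,1]$, and that $u(T,\cdot)$ is not convex. Then there is $\delta>0$ such that, for every $N$ and every trajectory of width $N$ on $[t_0,T]$,*

$$\max_{t_0\le t\le T}W_2\big(p_{\theta(t)},p(t)\big)>\delta .$$

*Proof.* Let $\bar t<T$ be the largest time such that $u(t)$ is convex for all $t\in[t_0,\bar t]$. Differentiating (2.2) twice shows that $w=u''$ satisfies

$$\partial_tw=(u')^{-2}w''+k_1w'+k_0w+\frac{R'''}{u'}-V'''(u)(u')^2,$$

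with smooth coefficients $k_0,k_1$. The last two terms are nonnegative by (A). By the strong maximum principle [18], $w>0$ on $[t_0,\bar t]\times(0,1)$. In particular, $u(t)\ne\mathrm{id}$ for $t\in[t_0,\bar t]$.

By continuity and the definition of $\bar t$, there is $T'\in(\bar t,T]$ such that $u(T')$ is not convex and $u(t)\neq\mathrm{id}$ on $[t_0,T']$. Hence

$$\delta_1=\min_{t_0\le t\le T'}\|u(t)-\mathrm{id}\|>0,\qquad\delta_2=\inf_{v\in\mathcal C}\|u(T')-v\|>0 .$$

Choose $\tau>0$ with $u''>0$ on $[t_0,t_0+4\tau]\times[0,1]$. Take $\delta_0$ from Theorem 4.2, and put $\delta=\frac12\min\{\delta_0,\delta_1,\delta_2\}$.

Suppose that a trajectory has error at most $\delta$ on $[t_0,T]$. By Theorem 4.2, it lies in $\Theta_+$ at some time before $T'$. It cannot approach the identity at any time up to $T'$, because $\delta<\delta_1$. By Theorem 4.1, $\theta(T')\in\Theta_+$, so $f(T')$ is convex. The error at time $T'$ is then at least $\delta_2>\delta$, a contradiction. ∎

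**Remark.** If the network is initialized by interpolating $u(t_0)$, then $\theta(t_0)\in\Theta_+$. The proof shows that the error exceeds $\delta$ before the collapse time of Theorem 4.1. Up to that moment the solution is smooth and $G_{\mathrm W}$ is positive definite. At fixed $N$, forward Euler iterations converge to this solution as the step size and any Tikhonov parameter or pseudoinverse cutoff tend to zero. They inherit the error when these parameters are small enough in terms of $N$.

The next estimate uses a standard argument; compare [11]. We include it to locate the cause of the failure.

**Proposition 4.4 (Convergence on fine meshes).** *Let $u$ be the Lagrangian map of a solution of (2.1), and let $0<t_0<T$. Let $f$ come from a trajectory on $[t_0,T]$, or from the projected dynamics in which only the weights evolve. Let $\bar h$ be the largest cell length that occurs. Then*

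$$\max_{t_0\le t\le T}\|f(t)-u(t)\|\le\|f(t_0)-u(t_0)\|+C\bar h,$$

*where $C$ depends on the network only through an upper bound for $\mathcal E(f(t_0))$.*

*Proof.* In both cases (3.5) holds. Let $Iu$ interpolate $u$ on the current mesh. Then $\|Iu-u\|\le C\bar h^2$ and $|(Iu)'-u'|\le C\bar h$. The first variation of $\mathcal E$ at $u$ is $-\partial_tu$, so Taylor expansion gives $\mathcal E(Iu)-\mathcal E(u)\le C\bar h^2$.

Add (3.5) with $v=Iu$ and (2.3) with $v=f$. This gives

$$\tfrac12\tfrac d{dt}\|f-u\|^2\le\mathcal E(Iu)-\mathcal E(u)+\langle\dot f,Iu-u\rangle\le C\bar h^2\big(1+\|\dot f\|\big).$$

Integrate, using $\int\|\dot f\|^2dt\le C$. ∎

With frozen equispaced biases, the energy bound keeps the slopes positive, so the solution is global. Started from the interpolant, it has error $O(1/N)$.

With moving biases, the two results show how the mesh fails in the setting of Theorem 4.3. Every accurately initialized trajectory of bounded initial energy has, at some time, a cell whose length is bounded below independently of $N$. The fine-mesh hypothesis of the truncation estimate in [1] therefore does not persist.

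### 4.4. The infinite-width limit

For $\rho=1$, a map is convex exactly when its density is nonincreasing. The gradient flow of $\mathcal E$ within $\mathcal C$ is then the Wasserstein gradient flow of the free energy restricted to nonincreasing densities. It is a locally absolutely continuous curve $\bar u(t)\in\mathcal C$ such that, for almost every $t$,

$$\langle\partial_t\bar u,\bar u-v\rangle\le\mathcal E(v)-\mathcal E(\bar u)\qquad\text{for all }v\in\mathcal C . \tag{4.9}$$

Adding these inequalities for two solutions shows that the initial value determines the curve.

**Theorem 4.5 (Convergence to a constrained flow).** *Let $\rho=1$. Let $V$ be a nonconstant convex polynomial of degree at most two with $V'\le0$ on $[0,1]$. Let $u_0\in\mathcal O\cap C^2[0,1]$ satisfy $u_0''>0$.*

*Let $f_N$ be the solution of Theorem 4.1 that starts from the interpolant of $u_0$ at $b_i=i/(N+1)$. If its collapse time $T_*^N$ is finite, set $f_N=\mathrm{id}$ from then on. Then $\liminf_NT_*^N>0$, the flow (4.9) with $\bar u(0)=u_0$ exists, and*

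$$\|f_N(t)-\bar u(t)\|^2\le\frac{C(1+t)}N\qquad(t\ge0).$$

*For every $t>0$, $\bar u(t)$ differs from the Fokker–Planck map $u(t)$ with the same initial value.*

*Proof.* By (3.5), $\|f_N(t)-f_N(0)\|^2\le Ct$. Since $u_0\ne\mathrm{id}$, the collapse times are bounded below. In Steps 1 and 2 we work before $T_*^N$, with constants independent of $N$ and $t$.

*Step 1: the weights stay small.* Here each $g_i$ is affine. Writing $y_i=\log s_i$, we have $\dot y_i=-V''+q_iD_i'$, and (3.6) gives

$$D_i'=6q_ih_i^{-2}\big(\beta_-(d_{i+1})-\beta_+(d_i)\big),\qquad0<i<N .$$

By (3.8), $D_0(0)=V'(0)\le0$ and $D_N(1)=V'(1)\le0$. Lemma 3.3(d) then gives $D_0'\ge0\ge D_N'$.

Let $\varepsilon=\max_ia_i(0)/s_0(0)\le C/N$, and set

$$\Psi=\max_{j\le k}\Big(y_k-y_j-\log\big(1+(k-j)\varepsilon\big)\Big).$$

Then $\Psi(0)=0$. Suppose that $\Psi>0$, and let $(j,k)$ be a maximizer. Put $r=\varepsilon/(1+(k-j)\varepsilon)<1$. Comparison with the neighboring pairs gives

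$$d_{j+1},\ d_k\ge-\log(1-r),\qquad d_j,\ d_{k+1}\le\log(1+r),$$

whenever these quantities are defined. Moreover,

$$\beta_+\big(\log(1+r)\big)=\frac{(1+r)\log(1+r)}r-1\le\frac r2\le1+\frac{(1-r)\log(1-r)}r=\beta_-\big(-\log(1-r)\big).$$

Since $\beta_-\le\beta_+$ on $[0,\infty)$, it follows that $D_k'\le0\le D_j'$. Thus $\dot\Psi\le0$, and $\Psi$ remains zero.

In particular, $s_N/s_0\le1+N\varepsilon$ and $d_i\le\varepsilon$. Hence

$$C^{-1}\le s_i\le C,\qquad0<\alpha_i^\pm\le C/N .$$

By (3.6) and $D_0(0)\le0$, the load at $0$ is at most $\alpha_1^-/2$. Likewise the load at $1$ is at most $\alpha_N^+/2$. So every load is bounded above by $C/N$.

*Step 2: an approximate variational inequality.* Let $v\in\mathcal C$, let $Iv$ be its interpolant, and put $\xi=Iv-v$. On $I_i$, the function $\xi$ is concave, vanishes at the endpoints, and is at most $m_i=v(b_{i+1})-v(b_i)$. So $0\le P_i\xi\le Cm_i$ at both endpoints, and Step 1 gives

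$$\int_{I_i}D_i\,\xi\le Cm_i/N .$$

The first variation of $\mathcal E$ at $f$ equals $-\langle\dot f,Iv-f\rangle$ in the direction $Iv-f$, and equals $-\langle g,\xi\rangle$ in the direction $\xi$. Convexity of $\mathcal E$ and $\sum_i m_i=1$ therefore give

$$\langle\dot f,f-v\rangle\le\mathcal E(v)-\mathcal E(f)+\sum_i\int_{I_i}D_i\,\xi\le\mathcal E(v)-\mathcal E(f)+\frac CN . \tag{4.10}$$

*Step 3: passage to the limit.* The identity minimizes $\mathcal E$ on $\mathcal C$. Indeed, $v\le\mathrm{id}$, the potential is nonincreasing, and $\int\log v'\le0$ by Jensen's inequality. So the outer inequality in (4.10) also holds after $T_*^N$.

Apply it to $f_N$ with $v=f_{N'}$, and to $f_{N'}$ with $v=f_N$. This gives

$$\tfrac d{dt}\|f_N-f_{N'}\|^2\le C\big(1/N+1/N'\big).$$

Hence $f_N$ converges to a curve $\bar u$ at the stated rate. The slope bounds give $\bar u(t)\in\mathcal C$, and (3.5) gives $\partial_t\bar u\in L^2(0,\infty;L^2)$.

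Derivatives of convergent convex functions converge almost everywhere, so $\mathcal E(f_N(t))\to\mathcal E(\bar u(t))$ boundedly. For the same reason $\mathcal E(\bar u(t))$ is continuous. We pass to the limit in the time-integrated form of (4.10), and then differentiate, to obtain (4.9).

Finally, $V'(0)<0$. The boundary condition in (2.1) gives $\partial_xp(t,0)>0$ for $t>0$. So $u(t)$ is not convex, whereas $\bar u(t)$ is. ∎

## 5. Examples

Both examples are analytic and use no numerical computation.

### 5.1. Quadratic potential with a Gaussian reference density

Take

$$\rho(z)\propto e^{-(z-1/2)^2/2},\qquad V(x)=(x-\tfrac12)^2,\qquad u_0(z)=\tfrac1{32}\big(8z+z^2+80z^3-91z^4+34z^5\big).$$

Assumption (A) holds. We have $u_0(0)=0$, $u_0(1)=1$, and

$$16u_0''=1+z\big(240-546z+340z^2\big)>0,$$

because the quadratic factor has negative discriminant. The boundary values are

$$u_0'(0)=\tfrac14,\quad u_0''(0)=\tfrac1{16},\qquad u_0'(1)=\tfrac74,\quad u_0''(1)=\tfrac{35}{16}.$$

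The right side of (2.2) equals $1-2+1=0$ at $z=0$, and $\frac57+\frac27-1=0$ at $z=1$. So $p_0=(u_0)_\#\rho$ is smooth, is positive, and satisfies the no-flux condition. Consequently $u''$ is continuous down to $t=0$, and $u''(t_0,\cdot)>0$ for small $t_0>0$.

As $t\to\infty$, $u(t)$ tends to the map $u_\infty$ that pushes $\rho$ onto $\pi$. By symmetry, $u_\infty(\frac12)=\frac12$. A convex map that fixes $0$, $\frac12$ and $1$ is the identity, and $\pi\ne\rho$. So $u_\infty$ is not convex, and neither is $u(T)$ for large $T$.

Theorem 4.3 applies. **No sequence of widths and initializations makes the scheme converge on $[t_0,T]$ to this smooth Ornstein–Uhlenbeck solution.**

The scheme can also miss the equilibrium forever. Let $\xi=\sigma(z-b)-(1-b)z$ with $\frac12<b<1$. Then $\langle V'-R',\xi\rangle=\langle z-\frac12,\xi\rangle<0$. So for every $N$, the set $\{\theta\in\Theta_+:F(\theta)<\mathcal E(\mathrm{id})\}$ is open and nonempty. By Theorem 4.1, every solution that starts there is global and satisfies

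$$W_2(p_{\theta(t)},\pi)\ge\inf_{v\in\mathcal C}\|v-u_\infty\|>0\qquad\text{for all }t\ge0 .$$

### 5.2. Linear potential with a uniform reference density

Take $\rho=1$, $V(x)=-x$ and $u_0(z)=(z+z^2)/2$. Then (2.1) describes reflected Brownian motion with constant drift, started from $p_0(x)=2(1+8x)^{-1/2}$.

Theorem 4.5 applies. On a fixed initial time interval, the scheme is smooth for all large widths and converges as $N\to\infty$. Its limit is wrong at every positive time. A test that only compares successive widths would therefore not detect the failure.

## 6. Discussion

We have shown that second-order consistency and energy dissipation do not make the neural projected scheme convergent, even for a linear Fokker–Planck equation in one dimension. The network can approximate the exact map at every time. The obstruction is dynamical: an accurate trajectory first loses its negative weights and then cannot recover them. Any general convergence theorem must therefore restrict how the convexity of the exact map changes, or modify the scheme.

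Our results concern the unregularized dynamics on a bounded interval. Under Assumption (A), convexity is lost through the boundary. We have not treated the whole line, or inflection points created in the interior, where a single weight can change sign. Other open questions are how much regularization, as a function of the width, restores convergence, and whether a similar obstruction exists for deep networks or in higher dimensions.
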